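# Columnwise Stable Updating of the QR Factorization Under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic algorithm maintains the Gram-Schmidt QR factorization of a stored $m\times n$ matrix $A$ ($n\le m\le N$) under any sequence of insertions and deletions of rows and columns. After every update, each column of $A-QR$ has at most $\epsilon$ times the length of the current column of $A$. This holds whatever the rank and scaling of $A$, and however many or however large the rows removed before. The amortized cost is $O(mn\log^4 n)$ floating point operations with a precision of $5\log_2(1/\epsilon)+O(\log N)$ bits, barring overflow and underflow. If only rows change and only $R$ is wanted, the same columnwise backward error is attained in $O(n^2(\log^4 n+\log N))$ amortized operations.

## 1. Introduction

A QR factorization of $A=(a_1,\dots,a_n)\in\mathbf R^{m\times n}$ computed by Householder's method satisfies

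$$\|Q^TQ-I\|\le\epsilon,\qquad \|a_j-Qr_j\|\le\epsilon\|a_j\|\quad(1\le j\le n),\tag{1.1}$$

where $r_j$ is the $j$th column of $R$ and $\epsilon$ depends only on the dimensions and the precision [14, Chapter 19]. The bound needs no assumption on the rank, and it is unaffected by the units in which the columns are measured. One would like an updated factorization to be as good.

Gill, Golub, Murray and Saunders [13] treated the updating of the full orthogonal factor. Daniel, Gragg, Kaufman and Stewart [10] showed that an $m\times n$ factor $Q$ can be updated in $O(mn)$ operations. They analyzed the underlying orthogonalization rigorously and examined the propagation of errors over many updates by experiment. Row deletion has since been analyzed and improved [17], [20], [5], [4], and remains a concern in applications [12]. But the errors of these methods are measured against the matrix as it was *before* the deletion. Over a sequence of updates, they are measured against the largest matrix that has occurred.

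The $O(n^2)$ methods which downdate $R$ alone are not backward stable [18]. Using the original data can improve their accuracy at a cost of $O(mn)$ [7]. The finite precision theory of dynamic matrix algorithms [1] lets the word length grow with the norms of the matrices and their inverses. Of course (1.1) can be had by refactorization. This takes $O(mn^2)$ operations, or $O(n^3\log m)$ for $R$ alone if one path in a tree of factorizations [11] is recomputed. We know of no earlier method that guarantees (1.1) without such refactorization, at a precision independent of the data.

This paper shows that (1.1) can be maintained indefinitely, without pivoting, at an amortized cost within logarithmic factors of that in [10] (Theorem 4.1). When only rows change, a columnwise backward stable $R$ can be maintained at nearly the cost of Cholesky downdating (Theorem 5.1). Both counts are optimal up to logarithmic factors, since one update can alter essentially every entry of the output. For least squares solutions, a nearly quadratic conditional lower bound is given in [15].

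The algorithms store $A$ and use extended precision. If $N\le1/\epsilon$, the precision is a fixed multiple of the accuracy requested. General rank one modifications are not treated. The results are theoretical: the constants have not been optimized, and the algorithms have not been implemented.

The main step is to find a subspace which nearly contains the normalized columns, yet moves slowly however violently their lengths change. A tree of such subspaces then yields the triangular form. We borrow several tools: the updates of [10], the passage of rotations through triangular factors [8], rebuilding on a binary schedule [6], [16], and a determinant potential of the kind used in [9]. Slowly moving subspaces are studied for a different purpose in [19].

Section 2 explains the difficulty and the remedy informally. Section 3 describes the algorithm, and Section 4 analyzes its errors and cost. Section 5 treats the triangular factor alone.

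We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log n$ for $\max(1,\log_2n)$. Throughout, $1\le n\le m\le N$, where $N\ge2$ may be taken to be a power of two, and $0<\epsilon\le1/2$. The data are binary floating point numbers. Arithmetic operations and square roots have relative error at most $u$, and neither overflow nor underflow occurs. We assume

$$u\le\epsilon^5N^{-c}\tag{1.2}$$

for a sufficiently large absolute constant $c$. The notation $x\lesssim y$ means $x\le N^{c'}y$ for an absolute constant $c'$ that does not depend on $c$.

## 2. The Gram-Schmidt Updates, With Clipping

*The Loss of Information.* Consider

$$\begin{pmatrix}1&\xi\\0&1\\1&\mu\end{pmatrix}=\begin{pmatrix}1/\sqrt2&(\xi-\mu)/(2\rho)\\0&1/\rho\\1/\sqrt2&(\mu-\xi)/(2\rho)\end{pmatrix}\begin{pmatrix}\sqrt2&(\mu+\xi)/\sqrt2\\0&\rho\end{pmatrix},$$

where $\rho^2=1+(\mu-\xi)^2/2$. The factors for $\xi=0$ and $\xi=1$ agree in every entry to relative accuracy $O(1/\mu)$. If $\mu\gg1/u$, factors that are accurate to working precision therefore do not determine the matrix left by deleting the last row. One must return to the data.

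A column that has shrunk can be repaired by deleting it and inserting it again. But one row may dominate all the columns, and repairing them all is a refactorization. We need a way of repairing only a few.

*The Basic Updates.* Let $X=WT\in\mathbf R^{m\times k}$, where $W$ has orthonormal columns and $T$ is upper triangular. If $k<m$, reorthogonalization expresses any vector $v$ as $(W,w)y$, with $w$ a unit vector orthogonal to $W$. The updates of [10] produce the new factor $\bar W$ as follows. Here $G$ is a product of at most $k$ Givens matrices, which is also applied to $T$, suitably bordered.

(a) To append a column, orthogonalize it and put $\bar W=(W,w)$.

(b) To delete a column, restore the triangular form of $T$, obtaining $WG=(\bar W,\bar w)$.

(c) To insert row $i$, give $W$ a zero row, take $w=e_i$, and eliminate the new row against $T$. This gives $(W,w)G=(\bar W,\bar w)$.

(d) To delete row $i$, write $e_i=(W,w)y$ and choose $G$ so that $G^Ty$ is a multiple of the last axis vector. Then $(W,w)G=(\bar W,\bar w)$ with $\bar w=\pm e_i$. Row $i$ of $\bar W$ is zero and is removed.

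Each update takes $O(mk)$ operations.

*Clipping.* Let $\tau$ be a power of two with $\epsilon/(32N)\le\tau\le\epsilon/(16N)$, and put

$$\delta=\tau^2,\qquad K=N/\delta.$$

Consider a block $a_1,\dots,a_k$ of columns of $A$. Give each a *scale* $s_j$, initially $\|a_j\|_\infty$, and define the *clipped matrix* $X$ by

$$x_{ij}=\begin{cases}a_{ij}/s_j,&0<|a_{ij}|\le Ks_j,\\0,&\text{otherwise.}\end{cases}$$

We apply the basic updates to $X$ instead of the block itself. Only the range of $W$ will matter, so the columns of $X$ may be kept in any order.

If some $a_j$ is farther than about $\tau\|a_j\|$ from this range, we *refresh* it. This means that we delete $x_j$, reset $s_j=\|a_j\|_\infty$, and append the new $x_j$. A column that is still close to the range is left alone, however inappropriate its scale has become.

Suppose, for example, that an inserted row exceeds every scale by a factor greater than $K$. Then $X$ receives a zero row and loses no information. All the $a_j$ are now nearly parallel to one axis vector, so one refresh serves for all of them. When the row is deleted, all but one of the old columns are still in $X$.

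In general a column needs refreshing only if it has grown or shrunk by the factor $K$. Then either its new or its old version is concentrated on the rows that changed in the meantime, and a few rows cannot support many independent vectors. Section 4 turns this into a bound of $O(\log^2k)$ amortized refreshes per update.

## 3. The Updating Algorithm

*The Tree.* The columns of $A$ are arranged in a binary tree. Each node owns a block of consecutive columns, and the root owns them all. A node with $k$ columns holds an $m\times k$ matrix $U$ with nearly orthonormal columns.

A node is *built* as follows. If $k<16$ it is a leaf, and $U$ comes from the Householder factorization of its block. Otherwise the block is split as evenly as possible and two children are built. Let $Y=(U',U'')$ consist of their matrices. The node chooses its own scales, and computes two Householder factorizations and a product:

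$$X=WT,\qquad W^TY=GS,\qquad U=WG.$$

Building a node and all its descendants takes $O(mk^2)$ operations. The algorithm will preserve, up to rounding errors, the relations

$$\operatorname{range}U=\operatorname{range}W,\qquad U^TY=S,\qquad S\text{ upper triangular}.\tag{3.1}$$

The range of $Y$ need not be close to that of $U$. Each node clips and refreshes for itself.

A leaf is rebuilt at every update. Any other node built with $k$ columns is rebuilt, with its descendants, at the $\lfloor k/8\rfloor$th following update of $A$, unless an ancestor is rebuilt first. The time between these buildings is its *life*. An inserted column joins a leaf adjacent to its position.

During a life the node has at most $9k/8$ columns, and each child has at least $k/4$. Thus each child has between $2/9$ and $7/9$ of its parent's columns, and the height of the tree is $O(\log n)$.

*Changing $U$.* In a row update or a refresh, one vector $w$ is added to $W$ and one vector $\bar w$ is dropped. Put

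$$P=I-2hh^T/h^Th,\qquad h=w\pm\bar w,$$

choosing the sign that makes $h$ longer. Then $P$ exchanges $w$ and $\bar w$ up to sign. In a row update it preserves the range of $(W,w)$. In a refresh it fixes the $k-1$ retained columns. In both cases it maps the old range of $W$ onto the new one.

We therefore replace $U$ by $PU$, which is a change of rank one. An inserted row is first entered in $U$ as zeros. A deleted row is removed from $U$ afterwards.

When a column is inserted in position $j$ of the block, $w$ is inserted in position $j$ of $U$. When column $j$ is deleted, $U$ is multiplied on the right by a reflector taking $e_j$ to a multiple of $U^T\bar w$, and its $j$th column is removed.

*Products With the Columns.* We need $U^Ta_j$ with an error that is small relative to the current $\|a_j\|$. Recomputing these products is too expensive, and simply updating them suffers from cancellation. The following scheme maintains $M^Ta$ through $O(k)$ row updates, for a vector $a$ and any matrix $M$ with $O(k)$ columns.

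Let $2^L=O(k)$ exceed the number of row updates. For $0\le l\le L$, divide the row updates into *periods* of length $2^l$. At the start of a period let $I_l$ index the $2^l$ entries of $a$ largest in magnitude, or all the entries if there are fewer. Inserted rows join every $I_l$, and deleted rows leave. The *tail* $a^l$ is $a$ with the entries in $I_l$ set to zero. We store $b^l\approx M^Ta^l$.

Each Givens matrix, rank one change, or insertion or removal of a column in $M$ is carried over to every $b^l$. For example, adding $pq^T$ to $M$ adds $q(p^Ta^l)$ to $b^l$. When a row outside $I_l$ is deleted, its contribution is subtracted from $b^l$.

The vector $b^L$ is computed directly at the outset. New periods at the other levels are started in order of decreasing $l$. The set $I_l$ is selected from $I_{l+1}$, and $b^l$ is recomputed as

$$b^l=b^{l+1}+\sum_{i\in I_{l+1}\setminus I_l}(e_i^Ta)M^Te_i.\tag{3.2}$$

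Finally, $b\approx M^Ta$ is found on demand by adding the one missing term to $b^0$.

Each nonleaf node runs this scheme with $M=U$ for each of its columns, starting when the node is built or the column is inserted. Call the results $b_j$. Column $j$ *fails the test* if, as computed,

$$\|a_j\|^2-\|b_j\|^2>2\tau^2\|a_j\|^2.\tag{3.3}$$

The norms $\|a_j\|$ are recomputed at each update.

*The Update.* An insertion or deletion in $A$ is processed in four steps.

*Step 1.* Rebuild the nodes that are due, using the new $A$. At each remaining node whose block is affected, apply the basic update to $X=WT$ and change $U$ as above.

*Step 2.* At each node not rebuilt, repeat the following as long as possible. Find a column that fails the test and has not yet been refreshed in this update, refresh it, and change $U$.

*Step 3.* At each node not rebuilt, write the accumulated changes as

$$\bar U=U+\sum p_iq_i^T,\qquad \bar Y=Y+\sum p_i'q_i'^T.$$

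Here an absent row is regarded as a zero row. If column $j$ was inserted or deleted, the old $U$ and $Y$ are given a zero column $j$ or lose column $j$. Correspondingly $S$ gains a zero row and column $j$, or loses row and column $j$, and remains triangular. A rebuilt child contributes one term for each of its columns. Then

$$\bar U^T\bar Y=S+\sum q_i(\bar Y^Tp_i)^T+\sum(U^Tp_i')q_i'^T.\tag{3.4}$$

Compute the vectors in these $O(k)$ *pending terms*.

*Step 4.* Visit the nodes from the root downwards. Absorb each pending term $fg^T$ in $S$ as in the rank one update of [10]. That is, reduce $f$ to a multiple of $e_1$, add the term to the resulting Hessenberg matrix, and return this to triangular form. This takes fewer than $2k$ Givens matrices in adjacent planes. Apply them also to the columns of $U$ and to the other pending terms.

Whenever a Givens matrix acts on the columns of $U$, apply it to the corresponding adjacent columns of the parent's $S$. One subdiagonal entry appears there, and one Givens matrix acting on the rows removes it. Apply the latter to the parent's $U$, and continue to the root. Each Givens matrix thus causes just one more at each ancestor.

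The output $Q$ is the matrix $U$ at the root. Column $j$ of $R$ is the root's $b_j$, with the entries below the $j$th set to zero. If the root is a leaf, its Householder factors are used.

## 4. Error Analysis and Operation Count

We use the following standard facts [14, Chapter 19]. Applying a computed Givens matrix or reflector amounts to applying an exactly orthogonal one, with a relative error $\lesssim u$ in norm. Householder factorization satisfies (1.1) with a bound $\lesssim u$ in place of $\epsilon$.

Step 2 refreshes each column at most once per update, so the number of operations in a life is $\lesssim1$. It therefore suffices to show that errors accumulate additively.

**LEMMA 4.1 (ON THE BASES).** *Throughout the life of a nonleaf node,*

$$\|W^TW-I\|\lesssim u,\qquad\|X-WT\|\lesssim uK,\qquad\|U^TU-I\|\lesssim u,\qquad\Delta\lesssim u,$$

*where $\Delta$ is the sine of the largest angle between the ranges of $U$ and $W$. A row removed from $U$ has norm $\lesssim u$.*

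*Proof.* The bounds hold when the node is built. Put $\omega=\|W^TW-I\|$ and suppose inductively that $\omega\le u^{1/2}$.

We first specify the orthogonalization, following [10, Section 4]. One Gram-Schmidt pass turns $v$ into $v'$, where $\|W^Tv'\|$ exceeds $\omega\|W^Tv\|$ by $\lesssim u\|v\|$. Two passes therefore give $\|W^Tv''\|\le\alpha\|v\|$, for a fixed $\alpha\lesssim u$.

If $\|v''\|>10\alpha\|v\|$, two further passes retain at least half the length of $v''$, and we normalize the result to get $w$. Otherwise we discard $v''$ and take the last entry of $y$ to be zero. We then obtain $w$ by two passes on the axis vector belonging to the shortest row of $W$. This vector is at distance at least $(2m)^{-1/2}$ from the range of $W$, since $k<m$. In either case

$$\|W^Tw\|\lesssim u,\qquad|\|w\|-1|\lesssim u,\qquad\|v-(W,w)y\|\lesssim u\|v\|.$$

Consequently appending $w$, applying $G$ and dropping $\bar w$ increase $\omega$ by $\lesssim u$. Since $\|X\|\le NK$, updates (a)–(c) increase the residual by $\lesssim uK$.

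In (d), the vector $\|y\|\bar w$ differs from $\pm e_i$ by $\lesssim u$. Hence $\bar w$ is $\lesssim u$ outside row $i$, and the residual again grows by $\lesssim uK$. The norm of row $i$ of $\bar W$ exceeds $2\omega$ by $\lesssim u$. Removing that row changes $\bar W^T\bar W$ by the square of its norm, which is $\lesssim u$. Summation proves the first two bounds, and (1.2) closes the induction.

Now suppose inductively that $\Delta\le u^{1/2}$ and $\|U^TU-I\|\le1/2$. The rounding errors of one operation then move either range by $\lesssim u$. Apart from these, four operations affect the ranges.

- The reflector $P$ preserves angles. Since $\omega\lesssim u$, it maps the old range of $W$ to within $\lesssim u$ of the new one.
- On inserting a column, $w$ is added to both ranges. Up to $\lesssim u$, the cosine of its angle with the range of $U$ is at most $\Delta$, and the new sine is at most $\Delta(1-\Delta^2)^{-1/2}$.
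- On removing row $i$, the same estimate applies with $e_i$ in place of $w$.
- On deleting a column, both ranges are intersected with $\bar w^\perp$, and $\bar w$ lies in the range of $W$, all up to $\lesssim u$. Projection onto a subspace containing $\bar w$ preserves orthogonality to $\bar w$, so the intersection does not increase $\Delta$.

Each operation thus increases $\Delta$ by $\lesssim u$, and so $\Delta\lesssim u$. It follows that a removed row of $U$ has norm $\lesssim u$, and that $\|U^Tw\|\lesssim u$ for an inserted column. Hence $\|U^TU-I\|$ also grows by $\lesssim u$ per operation. ∎

**LEMMA 4.2 (ON TAILS).** *Suppose $\|M\|\lesssim1$, and that $M$ undergoes $\lesssim1$ of the changes listed in Section 3, each of norm $\lesssim1$ and made with error $\lesssim u$. Then at all times*

$$\|b-M^Ta\|\lesssim u\|a\|.$$

*The scheme costs $O(k(m+k))$ operations initially, $O(\log k)$ per Givens matrix, $O((m+k)\log k)$ per other change of $M$, and $O(k\log k)$ amortized per row update.*

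*Proof.* When $I_l$ is selected, at most $2^l$ row updates have occurred since $I_{l+1}$ was selected. Either $I_{l+1}$ contains every row, or at least $2^l$ of its original members remain. So it does contain $2^l$ largest entries, or all of them. It has at most $3\cdot2^l$ members, and selection and (3.2) cost $O(2^lk)$. The operation counts follow.

Let $\mu_l$ be $\|a^l\|_\infty$ at the start of the current period of level $l$. The tail gains no nonzero entries during the period, so the work on it introduces errors $\lesssim u\mu_l$. Fewer than $2^l$ rows have been deleted in this period. Hence either $\mu_l=0$ or an original member of $I_l$ survives. In both cases $\mu_l\le\|a\|_\infty$ for the *current* $a$.

The periods are nested, and (3.2) discards the previous $b^l$. Thus $b$ contains only errors committed in periods that are still current. Their sum is $\lesssim u\|a\|$. ∎

By (1.2) and Lemma 4.1,

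$$\|X-WT\|\le\tau/(2K)\le\delta.\tag{4.1}$$

This is where the fifth power of $\epsilon$ is used. By the two lemmas, the left side of (3.3) differs by $\lesssim u\|a_j\|^2$ from the squared distance of $a_j$ to either range. Therefore

$$\begin{aligned}\operatorname{dist}(a_j,\operatorname{range}W)&\ge\tau\|a_j\|>0&&\text{if column }j\text{ fails},\\ \|a_j-UU^Ta_j\|&\le2\tau\|a_j\|&&\text{if it passes}.\end{aligned}\tag{4.2}$$

If $s_j/K\le\|a_j\|_\infty\le Ks_j$, then $a_j=s_jx_j$. By (4.1), its distance from the range of $W$ is then at most $\tau\|a_j\|/2$. Hence

$$\text{a failing column has}\quad\|a_j\|_\infty<s_j/K\quad\text{or}\quad\|a_j\|_\infty>Ks_j.\tag{4.3}$$

In particular, a column refreshed in the present update cannot fail, and every column passes at the end of Step 2.

We now count the refreshes at one node. A row or column that is deleted and later reinserted is regarded as new. Let $J$ be an interval of at most $g$ consecutive updates in the life of the node. Call a row *fixed* if it is present during $J$ and is neither inserted nor deleted in $J$. Call a refresh during $J$ *concentrated* if the new column $x_j$ has magnitude at most $1/K$ in every fixed row.

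**LEMMA 4.3 (ON CONCENTRATED COLUMNS).** *At any moment in $J$, there are at most $12g$ columns whose latest refresh was concentrated.*

*Proof.* Let there be $p$ such columns at the given moment. At each earlier moment, let $Z$ be the submatrix of $X$ formed by those among them that have already had the refresh in question. Put

$$\Phi=\det(I+ZZ^T/\delta^2)=\det(I+Z^TZ/\delta^2).$$

At the start of $J$ the matrix $Z$ is empty and $\Phi=1$.

A column $x$ that joins $Z$ has $\|x\|\ge1$ and has just failed the test. By (4.2) there is a unit vector $z$, orthogonal to the range of $W$ before the refresh, with $z^Tx\ge\tau$. By (4.1), $\|Z^Tz\|\le\delta$. The Cauchy-Schwarz inequality shows that $\Phi$ is multiplied by

$$1+x^T(\delta^2I+ZZ^T)^{-1}x\ge\frac{(z^Tx)^2}{\delta^2+\|Z^Tz\|^2}\ge\frac{\tau^2}{2\delta^2}\ge\frac1\tau.$$

Inserting a row does not decrease $\Phi$. Deleting a row $y^T$ divides it by at most

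$$1+\|y\|^2/\delta^2\le1+NK^2/\delta^2=1+N^3\tau^{-8}\le\tau^{-11}.$$

At the given moment, also delete from $Z$ all remaining rows that are not fixed. At most $g$ rows have then been deleted altogether, so $\Phi\ge\tau^{11g-p}$. What is left of $Z$ has Frobenius norm at most $N/K=\delta$, so $\Phi\le e\le1/\tau$. Hence $p\le11g+1$. ∎

**LEMMA 4.4 (ON THE NUMBER OF REFRESHES).** *A node built with $k$ columns performs $O(k\log^2k)$ refreshes in its life.*

*Proof.* Number the updates in the life from $1$; there are fewer than $k$. At most $2k$ refreshes are the first for their column. Every other refresh ends a *span*, which runs from the previous refresh of that column, at update $t_1$, to the present one, at update $t_2>t_1$. By (4.3) the span is either *falling* or *rising*: the scale decreases or increases by a factor greater than $K$.

Let $g$ be the power of two with $g\le t_2-t_1<2g$. Assign the span to a pair $(g,t)$, where $t$ is a multiple of $g$ and $t_1\le t<t_2$. There are $O(\log k)$ values of $g$, and at most $k/g$ values of $t$ for each. Spans assigned to the same pair belong to different columns. They all lie in

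$$J=(t-2g,\,t+2g],$$

which we intersect with the life. This interval has at most $4g$ updates.

Consider a falling span. The fixed rows are present at $t_2$, so their entries are less than $1/K$ times the scale set at $t_1$. Thus the refresh at $t_1$ was concentrated. It is still the latest refresh of its column after update $t$. By Lemma 4.3, at most $48g$ falling spans are assigned to $(g,t)$. The total number $f$ of falling spans is therefore $O(k\log k)$.

Consider a rising span. The fixed rows were present at $t_1$, so their entries are less than $1/K$ times the scale set at $t_2$. Thus the refresh at $t_2$ is concentrated. Later refreshes of that column in $J$ are also concentrated, as long as its scale does not fall. At the end of $J$, therefore, one of three things is true of the column:

- its latest refresh was concentrated, which holds for at most $48g$ columns;
- it was deleted during $J$, which holds for at most $4g$ columns;
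- one of its falling spans ended during $J$.

For fixed $g$, an update belongs to at most four of the intervals $J$. So there are at most $52k+4f$ rising spans for each $g$. Summing over $g$ gives the result. ∎

**THEOREM 4.1.** *Assume the arithmetic of Section 1, with (1.2). Let $A$ undergo any sequence of insertions and deletions of rows and columns, with $1\le n\le m\le N$ throughout. Then the algorithm of Section 3 produces, after every update, a matrix $Q$ and an upper triangular $R$ satisfying (1.1). If $A$ is $m_i\times n_i$ after update $i$, initialization and the first $t$ updates take*

$$O\Big(m_0n_0^2\log^3n_0+\sum_{i=1}^tm_in_i\log^4n_i\Big)$$

*operations. The storage is $O(mn\log n)$.*

*Proof.* First, $\|S-U^TY\|\lesssim u$ after every update. Indeed, (3.4) accounts for all changes of $U$ and $Y$ except for rounding errors and removed rows, and these are $\lesssim u$. Bordering, removing a row and column, and orthogonal transformations do not enlarge the error already present.

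We show by induction that each node of height $h$ has an upper triangular matrix $(r_1,\dots,r_k)$ with

$$\|a_j-Ur_j\|\le3\tau(h+1)\|a_j\|.\tag{4.4}$$

At a leaf this is a property of Householder factorization. At any other node, the hypothesis for the children gives

$$a_j=Yy+f,\qquad\|f\|\le3\tau h\|a_j\|,\qquad\|y\|\le2\|a_j\|,$$

where $y$ vanishes below position $j$. Hence $U^Ta_j=Sy+U^Tf$, up to $\lesssim u\|a_j\|$. The vector $Sy$ also vanishes below position $j$. So the part of $U^Ta_j$ below that position has norm at most $3\tau h\|a_j\|$, again up to $\lesssim u\|a_j\|$.

Let $r_j$ be $b_j$ with that part set to zero. Since every column passes the test, (4.2) and Lemma 4.2 give (4.4). At the root, $3\tau(h+1)\le3\tau N<\epsilon$. Together with Lemma 4.1, this proves (1.1).

For the operation count, consider a node built with $k$ columns. During its life $m$, $n$ and its own number of columns vary only by constant factors. By Lemma 4.4 its matrix $U$ undergoes $O(k\log^2k)$ changes of rank one. This includes the $k$ terms that its building presents to the parent.

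Each change costs $O(mk\log k)$ for the basic update, the tails, a new scan of the tests, and the pending terms. It also starts $O(k)$ Givens matrices at the node and its parent. A Givens matrix costs $O(m+k'\log k')$ at a node with $k'$ columns. Since $k'$ grows geometrically towards the root, its whole passage costs $O(m\log n)$. The life is therefore responsible for

$$O(k^2\log^2k)\ \text{Givens matrices at the root, and}\ O(mk^2\log^3n)\ \text{operations}.\tag{4.5}$$

This also covers its building and its remaining work per update.

When a subtree with $k$ columns is built, the squares of the sizes of its nodes sum to $O(k^2)$. Thus (4.5) bounds all the lives that begin then. For the initial tree this is the first term of the stated count.

Every later building follows a completed life of $\Theta(k)$ updates at the top node of the subtree. Spread the cost over those updates, at $O(mk\log^3n)$ each. The nodes at one depth own disjoint columns, and there are $O(\log n)$ depths. So each update is charged $O(mn\log^4n)$ operations.

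Finally, a node stores $O(mk+k^2\log k)$ numbers, and these sum to $O(mn\log n)$. ∎

The same charging shows that, for fixed $n$, the first $O(n)$ updates change $Q$ by

$$O(n\log^2n)\ \text{terms of rank one and}\ O(n^2\log^3n)\ \text{Givens matrices in adjacent planes}.\tag{4.6}$$

## 5. Updating the Triangular Factor Alone

Now let $n$ be fixed and only rows change. We reduce the problem to one with $O(n)$ rows. Let $\sigma$ be a power of two within a factor of two of $\epsilon N^{-c_1}$. The absolute constant $c_1$ is chosen below, and $c$ is chosen after it.

*Guard Rows.* Divide the updates into *epochs* of length $n$, and the rows into two sets $A_1$ and $A_2$. At the start of an epoch, return all rows of $A_1$ to $A_2$. Then, for $j=1,\dots,n$ in turn, let $d_j$ be the largest magnitude in column $j$ of $A_2$, or zero if $A_2$ is empty. If $d_j>0$, move a row attaining it to $A_1$ and call that row the *guard* of column $j$. Extreme elements are set aside in a similar way in [3].

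Inserted rows join $A_1$. When the guard of column $j$ is deleted, choose $d_j$ and a new guard from $A_2$ by the same rule. No row guards two columns, so an update changes at most one $d_j$. With $D=\operatorname{diag}(d_j)$ we always have

$$d_j\le\|a_j\|,\qquad A_2=CD,\qquad|c_{ij}|\le1,\tag{5.1}$$

where column $j$ of $C$ is zero if $d_j=0$. In each epoch we run the algorithm of Section 3 afresh, with tolerance $\sigma$, on

$$A^\circ=\begin{pmatrix}A_1\\D\end{pmatrix}\approx Q^\circ R^\circ.$$

A row of $D$ is changed by an insertion followed by a deletion. Thus an update of $A$ causes $O(1)$ row updates of $A^\circ$. At most $4n$ rows appear in $A^\circ$ during an epoch.

*The Matrix $C^TC$.* Keep tails of the columns of $A_2$ at levels $0\le l\le\log_2N$, with periods counted in row updates of $A_2$. The sets at the top level contain all rows, so the top tails are zero and the scheme can run indefinitely. At each level store the inner products of all pairs of tails. Subtract the contribution of a deleted row. At the start of a period, recompute each inner product from the next level by adding its $O(2^l)$ missing terms.

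This costs $O(n^2\log N)$ amortized operations per row update of $A_2$. As in Lemma 4.2, only errors from current periods survive, and every tail entry involved is bounded by the largest current entry of its column. Hence entry $(j,k)$ of $A_2^TA_2$ is available with error $\lesssim ud_jd_k$. So $C^TC$ is available with error $\lesssim u$. The sets $I_0$ locate new guards.

*Compressing $C$.* We keep an $n\times n$ matrix $B$ with

$$\|B^TB-C^TC-\sigma^2I\|\le\sigma^2/4,\tag{5.2}$$

starting each epoch with a Cholesky factor. Removing a row $v^T$ from $C$ subtracts $vv^T$ from $C^TC$. Changing $d_j$ alters only row and column $j$ of $C^TC$, and so adds a matrix

$$e_jg^T+ge_j^T=\tfrac12(e_j+g)(e_j+g)^T-\tfrac12(e_j-g)(e_j-g)^T.$$

Here $\|g\|\lesssim1$, and $g$ is known to within $\lesssim u$. The positive term is processed first. For each term $\pm vv^T$, compute

$$y=B^{-T}v,\qquad\beta=\frac{\pm1}{1+\sqrt{1\pm\|y\|^2}},\qquad B\leftarrow B+\beta yv^T.\tag{5.3}$$

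The system is solved with a square QR factorization of $B$, which is updated by Givens matrices. This takes $O(n^2)$ operations.

*The Factor $R$.* Give each row that appears in $A^\circ$ during the epoch its own position among $4n$. Fill the unoccupied positions of $A^\circ$ and $Q^\circ$ with zeros.

Define a $5n\times4n$ matrix $F$ as follows. Its first $4n$ rows form the diagonal matrix selecting the positions of $A_1$. Its last $n$ rows are $B$ times the matrix selecting the positions of $D$. Apart from zero rows,

$$FA^\circ=\begin{pmatrix}A_1\\BD\end{pmatrix}.$$

An update changes $F$ by $O(1)$ terms of rank one.

Keep a square orthogonal $V$, the matrix $M\approx F^TV$, and an upper triangular $5n\times n$ matrix $S\approx V^TFQ^\circ$. These are computed afresh for each epoch. A rank one change of $F$ or $Q^\circ$ changes $S$ by rank one, and is absorbed with $O(n)$ Givens matrices. A Givens matrix acting on $Q^\circ$ needs one more, as in Step 4. All these are applied to $V$ and $M$.

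Maintain the products $M^Ta_j^\circ$ by tails. The first $j$ entries of the $j$th product, followed by zeros, form column $j$ of $R$.

**THEOREM 5.1.** *Assume the arithmetic of Section 1, with (1.2). Let $A$, initially $m_0\times n$, undergo any sequence of row insertions and deletions, with $n\le m\le N$ throughout. After every update there is an $m\times n$ matrix $Q$ with exactly orthonormal columns for which the computed $R$ satisfies*

$$\|a_j-Qr_j\|\le\epsilon\|a_j\|\qquad(1\le j\le n).$$

*Initialization and the first $t$ updates take $O((m_0+t)n^2(\log^4n+\log N))$ operations. The storage is $O(Nn+n^2\log N)$.*

*Proof.* We first verify (5.2). Since positive terms come first, the exact matrix that $B^TB$ approximates is at least $\sigma^2I$ at every intermediate stage. Suppose inductively that the error is at most $\sigma^2/4$. Then $\|B\|\lesssim1$ and $\|B^{-1}\|\le2/\sigma$. The factors of $B$ accumulate errors additively, so the computed $y$ satisfies $\|B^Ty-v\|\lesssim u/\sigma$.

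For a negative term it follows that $B^T(I-yy^T)B\succeq\sigma^2I/2$, and hence

$$1-\|y\|^2\ge\sigma^2/(2\|B\|^2).$$

For either sign, $\beta$ is thus well defined and is computed with relative error $\lesssim u/\sigma^2$. Its exact value satisfies

$$|\beta|\,\|y\|\le1,\qquad(I+\beta yy^T)^2=I\pm yy^T.$$

The new $B$ therefore differs from $(I+\beta yy^T)B$ by $\lesssim u/\sigma^2$, and the error in (5.2) grows by $\lesssim u/\sigma^2$. There are $O(n)$ such steps in an epoch, so (1.2) closes the induction. In particular, $F$ and its rank one changes have norms $\lesssim1$.

The errors in $V$, $M$ and $S$ accumulate additively, and are $\lesssim u$. By (5.1), $\|a_j^\circ\|\le\sqrt2\|a_j\|$. Theorem 4.1 now gives

$$\|V^TFa_j^\circ-Sr_j^\circ\|\lesssim\sigma\|a_j\|,$$

and $Sr_j^\circ$ vanishes below position $j$.

Let $\Lambda$ be diagonal, with entries $1/\|a_j\|$, or $1$ if $a_j=0$. In the latter case $a_j^\circ=0$, and $r_j=0$ by Lemma 4.2. The same lemma yields

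$$\Big\|FA^\circ\Lambda-\tilde V\begin{pmatrix}R\Lambda\\0\end{pmatrix}\Big\|_F\lesssim\sigma,\tag{5.4}$$

where $\tilde V$ is the orthogonal matrix nearest to $V$.

By (5.2), $E=B^TB-C^TC$ is positive definite and $\|E\|\le2\sigma^2$. Writing $|Z|=(Z^TZ)^{1/2}$, we have

$$|FA^\circ\Lambda|=\left|\begin{pmatrix}A\Lambda\\E^{1/2}D\Lambda\end{pmatrix}\right|,\qquad\|E^{1/2}D\Lambda\|_F\lesssim\sigma.\tag{5.5}$$

The inequality of Araki and Yamagami [2] states that $\||Z|-|Z'|\|_F\le\sqrt2\|Z-Z'\|_F$ for matrices of the same size. Applied to (5.4) and (5.5), it gives

$$\||A\Lambda|-|R\Lambda|\|_F\lesssim\sigma.$$

Take polar decompositions $A\Lambda=Q_1|A\Lambda|$ and $R\Lambda=Q_2|R\Lambda|$, and put $Q=Q_1Q_2^T$. Then $\|(A-QR)\Lambda\|_F\lesssim\sigma$. The implied power of $N$ does not depend on $c_1$, so $c_1$ can be chosen to make this at most $\epsilon$. Zero columns have zero error.

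By (4.6), an epoch applies $O(n^2\log^3n)$ Givens matrices to $S$, $V$ and $M$. Each costs $O(n\log n)$, including the tails. The $O(n\log^2n)$ changes of rank one cost $O(n^2\log n)$ each. With the work on $A^\circ$, $B$ and $A_2$, an epoch costs $O(n^3(\log^4n+\log N))$. The initial rows are inserted in $A_2$ one at a time.

The rows and index sets occupy $O(Nn)$ locations, and everything else occupies $O(n^2\log N)$. ∎

*Application.* Apply Theorem 5.1 to $(A,b)$, where $m>n$. Whenever the leading $n\times n$ block of the computed $R$ is nonsingular, back substitution gives a vector $x$ in $O(n^2)$ further operations. Its rounding errors amount to relative perturbations $\lesssim u$ of the entries of $R$. Hence $x$ is the exact least squares solution for data in which $b$ and each column of $A$ have been changed by at most $2\epsilon$ times their current lengths.
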